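\documentclass[reqno,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\HH}{\mathbb{H}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Variational bagging beyond the Bernstein--von Mises theorem:\\ a sharp information bound for credible balls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Variational bagging averages variational posteriors over resampled data sets. Its known coverage guarantee rests on a Bernstein--von Mises theorem in fixed dimension. We prove that in high dimension, accuracy of the individual fits already forces the bagged posterior to spread out. The working model, prior, variational family and optimizer are arbitrary, provided that each fit sees only its own resample. For data from a regular family indexed by a cube, and for sufficiently accurate fits, we obtain a Cram\'er--Rao-type lower bound on the radius of every bagged credible ball. It has a sharp constant and holds outside an exponentially small fraction of the cube. In regression on an $s$-smooth function of $D$ variables, with a smooth response distribution, suppose that the fits contract at $A_n$ times the minimax rate, and polynomially faster than $n^{-s/(2s+2D)}$. Then bagged credible balls inflated by a factor of order $A_n^{1+D/(2s)}$ cover almost every function in a H\"older ball, and two bootstrap replicates suffice. Both exponents are optimal. As an application, bagged spike-and-slab mean-field posteriors for deep ReLU networks, at near-optimal values of the variational objective, give adaptive confidence balls for almost every truth after a slowly growing inflation.
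\end{abstract}

\section{Introduction}

Variational Bayes is widely used in models that are too large for exact posterior computation, and its accuracy in such models is now well understood. General theorems give contraction rates for variational posteriors, often at or near the minimax rate \cite{AR20,ZG20,OL24}. These theorems do not tell us whether the reported uncertainty can be trusted. A variational posterior can contract at the optimal rate while its spread is of much smaller order than its error.

Fan, Ohn, Dunson and Lin \cite{FODL} address this problem by \emph{variational bagging}, which averages variational posteriors fitted to bootstrap samples. The method builds on bagging \cite{Br96} and BayesBag \cite{Bu14,HM24}, and is related to the weighted bootstrap of \cite{HY19}. Their theory has two parts. For regular models of fixed dimension, they derive a Bernstein--von Mises (BvM) theorem and deduce that bagged credible sets are not overconfident. For nonparametric models, they study contraction rates. The two parts do not meet, so there is no coverage statement for models such as the neural networks in their experiments. In those models the information matrix is singular, the dimension is large, and no Gaussian limit is available.

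In this work we connect the two parts. The link is a property of accurate estimation in high dimension: an accurate fit must be correlated with the scores of the observations it used, while it cannot be correlated with the scores of those it did not use. Fits to different resamples are therefore forced apart. This argument does not refer to the working likelihood, the prior or the variational family. It applies to local optima, to hard assignments of latent variables, and even to fits that are point masses. Our results are the following.

\begin{itemize}
\item[1.] We prove a finite-sample information bound for the bagged posterior (Theorem~\ref{thm:main}). Let the data come from a regular family indexed by a cube of large effective dimension, and let a fraction $\varrho$ of the observations appear in a resample. If the fits are sufficiently accurate then, outside an exponentially small part of the cube, the squared radius of every credible ball is essentially at least $(1-\varrho)/\varrho$ times a Cram\'er--Rao trace. The constant is attained.

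\item[2.] In the same setting, we find the sharp inflation factor that guarantees coverage in terms of the efficiency of the fitted means (Corollary~\ref{cor:efficient}). No inflation is needed when their mean squared error is less than $2(1-\varrho)$ times the information bound for one resample.

\item[3.] In nonparametric regression with a smooth response distribution, contraction at a rate $\epsilon_n$ between the minimax rate and $n^{-\zeta}$, for some $\zeta>s/(2s+2D)$, forces a radius of order at least $(n\epsilon_n^{D/s})^{-1/2}$ at almost every function in a H\"older ball (Theorem~\ref{thm:reg}). For a rate-optimal method, two replicates and a constant inflation therefore give coverage. The order of this radius is optimal, and at rates slower than $n^{-s/(2s+2D)}$ the radius can be zero (Theorem~\ref{thm:sharp}).

\item[4.] We apply this to spike-and-slab mean-field posteriors for deep ReLU networks, with the ordinary bootstrap and a possibly misspecified Gaussian likelihood (Theorem~\ref{thm:dnn}). Under sub-exponential noise and near-optimal fitting, the inflated balls cover almost every truth and adapt to unknown smoothness and intrinsic dimension.
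\end{itemize}

Inflating credible balls and excluding some truths are both standard in nonparametric Bayesian theory. Coverage has been established for empirical Bayes Gaussian priors \cite{SVZ15}, sieve priors \cite{RS20}, spectral variational Gaussian processes \cite{NSZ23}, and certain neural network posteriors \cite{FS22,BKST23}. The recent preprint \cite{ADCS} obtains corrected deep credible balls of exact minimax order at typical H\"older truths, which is sharper in logarithmic factors than our network example. These works analyze particular classes of posteriors. To our knowledge, no earlier theorem derives coverage from contraction alone for an arbitrary approximate posterior. The existing calibration theory for bagged posteriors \cite{HM24,FODL,WFF26} uses Gaussian limits or explicit Gaussian calculations.

The closest lower bounds are those of Derumigny and Schmidt-Hieber \cite{DS23}, who show that a uniform bound on the bias forces a large variance. An averaged variance bound for Gaussian mean estimation appears in \cite{IKMS26}. A variance bound is not enough for coverage, since the variance may come from rare samples or rare parameters. We need a bound on quantiles, conditionally on the observed data, at nearly all parameters. Our comparison of used and unused observations comes from the fingerprinting and score attack arguments of differential privacy \cite{BUV14,DSSUV15,CWZ23}, which also give lower bounds for replicable algorithms \cite{Bun23}. We combine it with an exponential form of the integration by parts behind the van Trees inequality \cite{GL95}, and with concentration over the choice of resample.

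Section~\ref{sec:prelim} sets up the framework. Section~\ref{sec:main} contains the results and examples. All proofs are in the Appendix.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Model setup and notation}

The data $X_{1:n}=(X_1,\dots,X_n)$ are i.i.d. The quantity of interest $\theta_0$ lies in a separable Hilbert space $\HH$ with norm $\|\cdot\|$ and closed balls $\BB(z,r)$. The Euclidean norm is $|\cdot|$. Suprema that might not be measurable are integrated in the outer sense.

A resample is described by an exchangeable vector of counts $K=(K_1,\dots,K_n)$, independent of the data. We write
\[
S=\{i:K_i>0\}
\]
for the set of observations that it uses. For the bootstrap of size $M$ with $M/n\to c\in(0,\infty)$, we have $|S|/n\to1-e^{-c}$ in probability. For subsampling $M$ observations without replacement, $|S|=M$.

\subsection{Bagged posteriors and credible balls}

\begin{defn}
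A \emph{fitting rule} is a measurable map that takes $K$, the observations $(X_i)_{i\in S}$ and an independent random seed, and returns a probability distribution on $\HH$.
\end{defn}

The main example is the distribution of the quantity of interest under a variational posterior for the resampled data. The only restriction is that the rule does not look at observations outside $S$. In particular, data-dependent tuning and initialization must be done within the resample.

Let $Q_1,Q_2,\dots$ be the fits from independent resamples and seeds. Given the fits, draw $\vartheta_b\sim Q_b$ independently. The bagged posteriors are
\[
Q^{(B)}=\frac1B\sum_{b=1}^BQ_b,\qquad Q^{(\infty)}=E(Q_1\mid X_{1:n}).
\]
A \emph{credible ball} is any closed ball to which the bagged posterior gives mass at least $1-\alpha$. To \emph{inflate} it by $L$ is to multiply its radius by $L$. The fits \emph{contract at rate} $\epsilon_n$ if $P(\|\vartheta_1-\theta_0\|>\epsilon_n)\to0$.

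\subsection{Regular cubes}

Our assumptions concern the family that generates the data. The fitting rule need not know or use this family.

Let $U=[-a,a]^k$. For $u\in U$, let $P_u$ have a positive, jointly measurable density $p_u$ with respect to a common $\sigma$-finite measure. Write $\ell_u=\log p_u$ and let $\dot\ell_u$ be its gradient in $u$. The quantity of interest under $P_u$ is $\theta_0=\psi(u)$, where $\psi:U\to\HH$ is measurable. For weights $\sigma_1,\dots,\sigma_k\in(0,1]$, define
\[
|x|_\sigma^2=\sum_{j=1}^k\sigma_j^2x_j^2,\qquad \nu=\sum_{j=1}^k\sigma_j^2 .
\]
We call $\nu$ the effective dimension.

\begin{assumption}[Regular cube]
\label{ass:cube}
There are $\kappa,\iota>0$ and $\delta\ge0$ such that the following hold for every $u\in U$.
\begin{enumerate}
\item[(1)] \textbf{(Separation)} $\|\psi(u)-\psi(v)\|\ge|u-v|_\sigma$ for all $v\in U$.
\item[(2)] \textbf{(Score)} $E_u\dot\ell_u=0$ and $E_u\dot\ell_u\dot\ell_u^\top\preceq\kappa I$.
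\item[(3)] \textbf{(Sample information)} With $P_u$-probability at least $1-\delta$,
\begin{gather}
\sum_{i=1}^n\dot\ell_u(X_i)\dot\ell_u(X_i)^\top\preceq n\kappa I,
\qquad
\sum_{i=1}^n|\dot\ell_u(X_i)|_\sigma^2\le n\iota\nu,\label{eq:info}\\
\sum_{i=1}^n\bigl\{\ell_u(X_i)+(v-u)^\top\dot\ell_u(X_i)-\ell_v(X_i)\bigr\}_+\le n\kappa|v-u|^2
\quad\text{for all }v\in U.\label{eq:remainder}
\end{gather}
\end{enumerate}
\end{assumption}

If the Fisher information is $\iota I$ and equality holds in (1), then $\nu/(n\iota)$ is the trace of the Cram\'er--Rao covariance for $\psi(u)$. The constant $\kappa$ does not enter the radius in our bound.

\section{Uncertainty quantification by the bagged posterior}
\label{sec:main}

\subsection{An information bound}

The first theorem says that a bagged posterior cannot place appreciable mass on a small ball near the truth.

\begin{thm}[Information bound for the bagged posterior]
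\label{thm:main}
Suppose that Assumption~\ref{ass:cube} holds. Let $\varrho\in(0,1)$, $\eta\in(0,1/10]$, $n\ge1/\eta$, and
\begin{equation}
\label{eq:range}
\sqrt{\nu/(n\kappa)}\le\epsilon\le\eta^2a\sqrt\nu .
\end{equation}
Put
\[
r=(1-5\eta)\sqrt{\frac{1-\varrho}{\varrho}\cdot\frac{\nu}{n\iota}},
\qquad
\lambda=\frac{\eta^2(1-\varrho)^2\nu^2}{16\,n\kappa\epsilon^2}.
\]
For every fitting rule there is a set $N\subset U$, of relative volume at most $(1+4\lambda)e^{-\lambda}$, such that for all $u\notin N$,
\begin{equation}
\label{eq:main}
E_u\Bigl[\sup_{z\in\HH}Q^{(\infty)}\bigl(\BB(z,r)\cap\BB(\psi(u),\epsilon)\bigr)\Bigr]
\le\frac2\lambda+\delta+P(|S|>\varrho n).
\end{equation}
\end{thm}

\begin{rem}
Suppose that the right side of \eqref{eq:main} tends to zero and that the fits contract at rate $\epsilon$ at $u\notin N$. Then, with probability tending to one, every credible ball of $Q^{(\infty)}$ has radius larger than $r$. Contraction is needed only at the parameter in question.
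\end{rem}

\begin{rem}
The upper bound in \eqref{eq:range} says that the error is small relative to the size of the cube. This rules out fits that ignore the data. The theorem is informative when $\lambda$ is large, that is, when $\nu^2\gg n\kappa\epsilon^2$. If $\epsilon^2\asymp\nu/(n\kappa)$, this just says $\nu\to\infty$. The result concerns high-dimensional targets and makes no claim about intervals for a single functional.
\end{rem}

\subsection{Coverage of credible balls}

In practice $B$ is finite. For a truth $\theta_0$ and numbers $r,\epsilon>0$, define
\begin{equation}
\label{eq:gamma}
\gamma=P\bigl(\|\vartheta_1-\vartheta_2\|\le r,\ \|\vartheta_1-\theta_0\|\le\epsilon\bigr).
\end{equation}
Since $\vartheta_1$ and $\vartheta_2$ are independent given the data, $\gamma$ is at most the left side of \eqref{eq:main}. The next result allows credible balls in any Borel measurable norm $\|\cdot\|_*\ge\|\cdot\|$, which may take the value $+\infty$.

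\begin{prop}[Two replicates suffice]
\label{prop:two}
Let $\alpha\in(0,1/2)$, $B\in\{2,3,\dots,\infty\}$, $c_\alpha=\min\{\alpha,(1-2\alpha)/4\}$ and $\omega=P(\|\vartheta_1-\theta_0\|_*>\epsilon)$. With probability at least $1-(\gamma+\omega)/c_\alpha$, the $\|\cdot\|_*$-credible balls of $Q^{(B)}$ have the following properties:
\begin{enumerate}
\item[(i)] one of them has radius at most $\epsilon$;
\item[(ii)] all of them have radius larger than $r/2$;
\item[(iii)] all of them contain $\theta_0$ after inflation by $1+2\epsilon/r$.
\end{enumerate}
\end{prop}

For $B=\infty$, the constant in Theorem~\ref{thm:main} gives a more precise conclusion. Suppose that $Q_1$ has a mean $m_1$, and let $\bar m=E(m_1\mid X_{1:n})$ be the bagged mean.

\begin{cor}[No overconfidence for efficient fits]
\label{cor:efficient}
Consider a sequence of regular cubes with $\kappa,\iota$ bounded away from zero and infinity, $\delta\to0$, $\nu\to\infty$ and $na^2\to\infty$. Suppose that $|S|/n\to\varrho\in(0,1)$ in probability. Fix $\alpha\in(0,1)$, $\chi\ge1$ and
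\begin{equation}
\label{eq:L}
L>\sqrt{\frac{\chi}{1-\varrho}-1}.
\end{equation}
For every sequence of fitting rules there are sets $N_n$, of relative volume at most $e^{-c\nu}$ for some $c>0$ and all large $n$, with the following property. If $u_n\notin N_n$ and, under $P_{u_n}$,
\begin{equation}
\label{eq:efficiency}
E\bigl(\|m_1-\psi(u_n)\|^2\mid X_{1:n}\bigr)\le(\chi+o_P(1))\frac{\nu}{\varrho n\iota},
\end{equation}
then the smallest credible ball of $Q^{(\infty)}$ centered at $\bar m$, inflated by $L$, contains $\psi(u_n)$ with probability tending to one. In particular, one may take $L=1$ when $\chi<2(1-\varrho)$.
\end{cor}

The number $\chi$ compares the error of a fitted mean with the information bound for $\varrho n$ observations. Nothing is assumed about the spread or shape of the fits, and their bias may be of the same order as their error. Section~\ref{sec:gauss} shows that the constants in Theorem~\ref{thm:main} and in \eqref{eq:L} cannot be improved.

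\subsection{From contraction rates to nonparametric coverage}

Let $X=(T,Y)$, where $T\sim P_T$ on $[0,1]^d$ and $Y$ has conditional density $p(\cdot\mid f_0(T))$. Take $\HH=L^2(P_T)$ and $\theta_0=f_0$. We allow a low-dimensional structure $f_0=g\circ H$, where $H:[0,1]^d\to[0,1]^D$ is a fixed measurable map, which the fitting rule need not know. Ordinary nonparametric regression has $D=d$ and $H$ equal to the identity.

\begin{assumption}
\label{ass:reg}
The following conditions hold.
\begin{enumerate}
\item[(1)] \textbf{(Design)} On some nondegenerate subcube of $[0,1]^D$, the law of $H(T)$ has a Lebesgue density bounded away from zero and infinity.
\item[(2)] \textbf{(Response)} The densities $p(y\mid v)$ are positive, and $\log p(y\mid v)$ is twice continuously differentiable in $v$. Uniformly for $v$ in bounded sets, its second derivative is bounded below in $y$, and its first derivative has mean zero and bounded moments of each order under $p(\cdot\mid v)$.
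\item[(3)] \textbf{(Resampling)} $P(|S|>\varrho n)\to0$ for some $\varrho\in(0,1)$.
\end{enumerate}
\end{assumption}

Condition (2) holds for regression with Gaussian or Student-$t$ errors, for logistic regression, and for Poisson regression with the log link.

Fix $s,\tau>0$ and a bounded measurable function $g_*$. Let $(\phi_{lj})$ be a boundary-corrected orthonormal Daubechies wavelet basis on $[0,1]^D$ of regularity greater than $s$. Define
\[
\mathcal G=\Bigl\{g_*+\tau\sum_{l,j}2^{-l(s+D/2)}\xi_{lj}\phi_{lj}:\ |\xi_{lj}|\le1\Bigr\}.
\]
This is a H\"older--Zygmund ball around $g_*$. For noninteger $s$ it is a ball of $C^s$ in an equivalent norm \cite[Section 4.3]{GN16}. Let $\mu$ be the uniform distribution on $\mathcal G$, under which the $\xi_{lj}$ are i.i.d.\ uniform on $[-1,1]$. This is a standard way to measure exceptional sets in adaptive inference \cite{HN11}. The minimax $L^2$ rate for $s$-smooth functions of $D$ variables is
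\[
\epsilon_n^*=n^{-s/(2s+D)}.
\]

\begin{thm}[Coverage from contraction, for every fitting rule]
\label{thm:reg}
Suppose that Assumption~\ref{ass:reg} holds, and that $\epsilon_n^*\le\epsilon_n\le n^{-\zeta}$ for all large $n$, where $\zeta>s/(2s+2D)$. There are constants $c,C>0$ and a sequence $\gamma_n\to0$ such that the following holds for every sequence of fitting rules.

For all large $n$ there is a set $\mathcal N_n\subset\mathcal G$ with $\mu(\mathcal N_n)\le\exp(-n^c)$. If $g\notin\mathcal N_n$, $\alpha\in(0,1/2)$ and $B\in\{2,3,\dots,\infty\}$, then with probability at least
\[
1-c_\alpha^{-1}\bigl\{\gamma_n+P_g(\|\vartheta_1-f_0\|_*>\epsilon_n)\bigr\}
\]
the $\|\cdot\|_*$-credible balls of $Q^{(B)}$ have these properties:
\begin{enumerate}
\item[(i)] one of them has radius at most $\epsilon_n$;
\item[(ii)] all of them have radius at least $c\,(n\epsilon_n^{D/s})^{-1/2}$;
\item[(iii)] all of them contain $f_0$ after inflation by
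\begin{equation}
\label{eq:inflation}
L_n=C\,(\epsilon_n/\epsilon_n^*)^{1+D/(2s)} .
\end{equation}
\end{enumerate}
In particular, for $\mu$-almost every $g$ at which the fits contract at rate $\epsilon_n$ in $\|\cdot\|_*$, statements (i)--(iii) hold with probability tending to one.
\end{thm}

A rate-optimal method thus needs a constant inflation, and a method that loses logarithmic factors needs a logarithmic inflation. If the fits contract uniformly over $\mathcal G$, then coverage is uniform over $\mathcal G\setminus\mathcal N_n$. The theorem also gives simultaneous bands. Take $\|\cdot\|_*$ to be the $L^\infty(P_T)$ norm. Contraction at a constant multiple of $(\log n/n)^{s/(2s+D)}$ then gives coverage with $L_n\asymp\sqrt{\log n}$.

Under subsampling without replacement, each fit is computed from an i.i.d.\ sample. Any existing contraction theorem for the method, in the relevant norm, can then be inserted directly into Theorem~\ref{thm:reg}.

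The next result shows that both exponents in the theorem are optimal.

\begin{thm}[Sharpness]
\label{thm:sharp}
Consider uniform design on $[0,1]^D$, $H$ equal to the identity, standard Gaussian errors and $g_*=0$. Use the bootstrap with $M=n$, $B=\infty$ and $L^2$ balls. Let $\epsilon_n\to0$ and $\epsilon_n/\epsilon_n^*\to\infty$.
\begin{enumerate}
\item[(i)] There are fitting rules that contract at rate $\epsilon_n$ uniformly over $\mathcal G$, whose smallest credible ball centered at the bagged mean has radius $O_P((n\epsilon_n^{D/s})^{-1/2})$. Under any inflation of smaller order than \eqref{eq:inflation}, its coverage tends to zero for $\mu$-almost every $g$.
\item[(ii)] If $\epsilon_n\,n^{s/(2s+2D)}\to\infty$, there are fitting rules that contract at rate $\epsilon_n$ uniformly over $\mathcal G$ and have the following property. When $g\sim\mu$, with probability tending to one some credible ball has radius zero and does not contain $f_0$.
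\end{enumerate}
\end{thm}

\begin{rem}
Some exceptional truths are unavoidable. Fix $f_1$ and choose $f_2\ne f_1$ within distance $\epsilon_n$ of it. Modify a rule by moving all its mass in $\BB(f_1,\epsilon_n)$ to $f_2$. This at most triples the contraction rate, but destroys coverage at $f_1$.

When $s$ is known, randomization removes the exceptions. Consider additive errors, with $H$ equal to the identity. Draw one function $\tilde g$ from $\mu$ with $g_*=0$, add $\tilde g(T_i)$ to each response, and subtract $\tilde g$ from every fit. The bounds in Theorem~\ref{thm:reg} depend on $g_*$ only through a bound on $\|g_*\|_\infty$, so we may apply it with $g_*=f_0$. If the rule contracts uniformly on the centered ball of radius $2\tau$, the randomized procedure has coverage tending to one uniformly on the whole centered ball of radius $\tau$.
\end{rem}

\subsection{Illustrating examples}

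\subsubsection{A high-dimensional Gaussian mean}
\label{sec:gauss}

Let $X_i\sim N(\theta_0,\Sigma)$ in $\RR^k$, where $k\le n$. Suppose that $\Sigma=O\operatorname{diag}(\sigma_j^2)O^\top$ is positive definite with largest eigenvalue one, and that $\nu=\tr\Sigma\to\infty$. Put $\psi(u)=O\operatorname{diag}(\sigma_j)u$ and let $na^2\to\infty$. The scores are standard Gaussian vectors, so Assumption~\ref{ass:cube} holds with $\kappa=9$, $\iota=1+n^{-1/4}$ and $\delta\to0$. Use subsampling with $M/n\to\varrho\in(0,1)$.

For every rule contracting at rate $O(\sqrt{\nu/n})$, Theorem~\ref{thm:main} bounds the squared radius from below, outside the exceptional set, by
\[
\frac{1-\varrho}{\varrho}\cdot\frac{\tr\Sigma}{n},
\]
up to a factor arbitrarily close to one. In contrast, the mean-field posterior with a flat prior has squared radius asymptotic to $n^{-1}\sum_j1/(\Sigma^{-1})_{jj}$. If $\Sigma$ consists of identical $2\times2$ blocks with a fixed correlation $\varsigma\ne0$, this equals $(1-\varsigma^2)\tr\Sigma/n$, and the unbagged coverage tends to zero.

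To see that our constants are sharp, take the point mass at $\bar X_S+x_0$. Here $\bar X_S$ is the subsample mean, and $x_0$ is deterministic with $|x_0|^2=(\chi-1)v$ and $v=\nu/(\varrho n)$. The bagged mean is $\bar X_n+x_0$, and $\bar X_S-\bar X_n\sim N(0,(M^{-1}-n^{-1})\Sigma)$. The squared radius is therefore $(1-\varrho+o_P(1))v$, which matches Theorem~\ref{thm:main}. Moreover, \eqref{eq:efficiency} holds and the squared error of the bagged mean is $(\chi-1+\varrho+o_P(1))v$. Coverage thus tends to zero if the inequality in \eqref{eq:L} is strictly reversed.

\subsubsection{Mean-field regression with latent variables}

Theorem~\ref{thm:reg} is false for mean-field posteriors without bagging. Take $D=d=1$, $H$ equal to the identity, $s<1$, $g_*=0$, uniform design and standard Gaussian errors. Fit a histogram with $k\asymp n^{1/(2s+1)}$ equal bins through the hierarchy
\[
\theta_j\sim N(0,1),\qquad Z_i\mid\theta\sim N(\theta_{j(i)},v_n),\qquad Y_i\mid Z_i\sim N(Z_i,1-v_n),
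\]
where $j(i)$ is the bin of $T_i$ and $0<v_n<1$. The joint posterior is Gaussian. Its mean-field approximation gives $\theta_j$ the mean $(1+n_j)^{-1}\sum_{j(i)=j}Y_i$ and the variance $(1+n_j/v_n)^{-1}$, where $n_j$ is the bin count. It contracts at a constant multiple of $\epsilon_n^*$, and the error of its mean has that order. Its radius is only $O_P(\sqrt{v_n}\,\epsilon_n^*)$. As $v_n$ may vanish arbitrarily fast, no prescribed inflation works for all these fits. After bagging two half-samples, a constant inflation works at almost every truth, whatever the sequence $v_n$.

\subsubsection{Deep neural networks}

Let $f_\beta$ be a fully connected ReLU network on $[0,1]^d$ with $\lceil\log^2n\rceil$ hidden layers of width $n$. Its weights and biases $\beta_j$ lie in $[-1,1]$, and its output is clipped to $[-F,F]$. Under the prior $\Pi$ the parameters are independent, with
\[
\beta_j\sim(1-\pi_n)\delta_0+\pi_n\,\mathrm{Unif}[-1,1],\qquad \pi_n=\exp(-\log^5n).
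\]
Given a resample, choose measurably a product distribution $\hat q$ that comes within one of the infimum, over all product distributions $q$, of
\begin{equation}
\label{eq:elbo}
\frac12\sum_{i=1}^nK_i\int\{Y_i-f_\beta(T_i)\}^2\,dq(\beta)+\KL(q,\Pi).
\end{equation}
The fit is the law of $f_\beta$ under $\hat q$. This is mean-field variational Bayes with a standard Gaussian working likelihood. It uses no knowledge of $s$, $D$ or $H$.

\begin{thm}[Adaptive coverage for bagged variational networks]
\label{thm:dnn}
Suppose that Assumption~\ref{ass:reg}(1)--(2) holds, $H$ is infinitely differentiable, $s$ is not an integer, $g_*\in C^s$, and $\|g\|_\infty\le F$ on $\mathcal G$. Suppose that $W=Y-f_0(T)$ satisfies $E(W\mid T)=0$ and $E(e^{|W|/C_0}\mid T)\le2$ for a constant $C_0$ and all $g\in\mathcal G$. Use the bootstrap with $M/n$ tending to a positive finite limit, any $B\ge2$, and $\alpha\in(0,1/2)$.

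Then there are constants $c,C>0$ and sets $\mathcal N_n$, with $\mu(\mathcal N_n)\le\exp(-n^c)$ for large $n$, such that the following hold with probability tending to one, uniformly over $g\in\mathcal G\setminus\mathcal N_n$:
\begin{enumerate}
\item[(i)] some $L^2(P_T)$-credible ball has radius at most $n^{-s/(2s+D)}\log^4n$;
\item[(ii)] every such credible ball, inflated by $C(\log n)^{4+2D/s}$, contains $f_0$.
\end{enumerate}
\end{thm}

The single inflation factor $(\log n)^{\log\log n}$ eventually exceeds the one in (ii), whatever $s$, $D$ and $H$ are. Applied to a credible ball whose radius is within a factor two of the smallest, it gives coverage at almost every truth with radius at most $n^{-s/(2s+D)+o(1)}$. Near-optimality in \eqref{eq:elbo} is used only to prove contraction. Any optimizer whose fits contract at the same rate has the same guarantee.

\appendix

\section{Proofs}

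\subsection{Proof of Theorem~\ref{thm:main}}

Let $u$ be uniform on $U$ and, given $u$, let the data be drawn from $P_u$. Write $\dot\ell_i=\dot\ell_u(X_i)$, and let $G_u$ be the event in Assumption~\ref{ass:cube}(3). Put
\[
\Delta=\frac{\eta(1-\varrho)\nu}{4},\qquad t=\frac{\Delta}{n\kappa\epsilon^2}.
\]
Then $t\le\eta/4$ by \eqref{eq:range}, and
\[
\lambda=t\Delta=n\kappa t^2\epsilon^2=\Delta^2/(n\kappa\epsilon^2).
\]

By Assumption~\ref{ass:cube}(1), the map $\psi(u)\mapsto u$ is $1$-Lipschitz into the Hilbert space $(\RR^k,|\cdot|_\sigma)$. Kirszbraun's theorem extends it to a $1$-Lipschitz map on $\HH$. Clipping each coordinate to $[-a,a]$, we obtain a $1$-Lipschitz map $R:\HH\to(U,|\cdot|_\sigma)$ with $R(\psi(u))=u$. Let $w=R(\vartheta_1)$.

Define the cutoff $b(x)=\min\{1,(a-|x|)/(\eta a)\}$ on $[-a,a]$ and the vector field
\[
h_j(u,w)=\sigma_j^2\,b(u_j)(w_j-u_j),\qquad j=1,\dots,k.
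\]
Since $\sigma_j\le1$ and $0\le b\le1$, for all $w,w'\in U$ and $x\in\RR^k$,
\begin{equation}
\label{eq:h}
|h(u,w)|\le|w-u|_\sigma,\qquad
\bigl|\{h(u,w)-h(u,w')\}^\top x\bigr|\le|w-w'|_\sigma|x|_\sigma .
\end{equation}
We abbreviate $h=h(u,w)$. Call $u$ \emph{typical} if $\sum_j\sigma_j^2b(u_j)\ge(1-\eta)\nu$. We have $Eb(u_j)=1-\eta/2$ and $\sum_j\sigma_j^4\le\nu$. Hoeffding's inequality shows that the atypical points have relative volume at most $e^{-\eta^2\nu/2}$, which is at most $e^{-\lambda}$ by \eqref{eq:range}.

\medskip
\noindent\emph{Step 1: observations inside the resample.}
For fixed $w\in U$, let $\Phi_w(u)=u-t\,h(u,w)$. This map acts coordinatewise and fixes the endpoints $\pm a$. Its $j$th coordinate has derivative $1+ty_j$ almost everywhere, where
\[
y_j=\sigma_j^2\{b(u_j)+b'(u_j)(u_j-w_j)\}\ge-2/\eta .
\]
Thus $ty_j\ge-1/2$, and $\Phi_w$ is a bi-Lipschitz bijection of $U$ with Jacobian $J_w(u)=\prod_j(1+ty_j)$. Consider
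\[
\mathcal E_1=J_w(u)\prod_{i\in S}\frac{p_{\Phi_w(u)}(X_i)}{p_u(X_i)} .
\]
Given $K$ and $X_S=x_S$, the law $\Gamma(dw\mid K,x_S)$ of $w$ does not depend on $u$. Tonelli's theorem and the substitution $v=\Phi_w(u)$ give
\[
E(\mathcal E_1\mid K)=\iint\frac1{\mathrm{vol}(U)}\int_U\prod_{i\in S}p_v(x_i)\,dv\;\Gamma(dw\mid K,x_S)\,dx_S=1 .
\]

Suppose that $u$ is typical and $|w-u|_\sigma\le\epsilon$. As $|b'|\le1/(\eta a)$, the Cauchy--Schwarz inequality and \eqref{eq:range} yield
\[
\sum_jy_j\ge(1-\eta)\nu-\frac{\sqrt\nu\,\epsilon}{\eta a}\ge(1-2\eta)\nu,
\qquad
|y|\le\sqrt\nu+\frac{\epsilon}{\eta a}\le\sqrt{2\nu}.
\]
Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, it follows that $\log J_w(u)\ge t\nu(1-5\eta/2)$. On $G_u$, \eqref{eq:remainder} gives
\[
\sum_{i\in S}\{\ell_{u-th}(X_i)-\ell_u(X_i)\}\ge-t\sum_{i\in S}h^\top\dot\ell_i-\lambda .
\]
If in addition $\mathcal E_1\le e^\lambda$, these two bounds imply
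\begin{equation}
\label{eq:inbag}
\sum_{i\in S}h^\top\dot\ell_i\ge(1-5\eta/2)\nu-2\Delta .
\end{equation}

\medskip
\noindent\emph{Step 2: observations outside the resample.}
For $i\notin S$, let $A_i=t\,h^\top\dot\ell_i\,\one\{|w-u|_\sigma\le\epsilon\}$. Given $(u,K,X_S,w)$, these variables are independent and centered, with second moments at most $\lambda/n$. The inequality $e^{x-x^2/2}\le1+x+x^2/2$ holds for every real $x$. Hence
\[
\mathcal E_2=\exp\Bigl\{\sum_{i\notin S}(A_i-A_i^2/2)-\lambda/2\Bigr\}
\]
has expectation at most one. On $G_u$ we have $\sum_{i\notin S}A_i^2\le\lambda$. Therefore, if $G_u$ occurs, $|w-u|_\sigma\le\epsilon$ and $\mathcal E_2\le e^\lambda$, then
\begin{equation}
\label{eq:outbag}
\sum_{i\notin S}h^\top\dot\ell_i\le2\Delta .
\end{equation}

Let $\mathcal F=\{\max(\mathcal E_1,\mathcal E_2)>e^\lambda\}$. By Markov's inequality, $P(\mathcal F)\le2e^{-\lambda}$ under the joint law with $u$ uniform. Put
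\[
\hat\varrho=|S|/n,\qquad V=\sum_{i=1}^n(\one\{i\in S\}-\hat\varrho)\,\dot\ell_i .
\]
Combining \eqref{eq:inbag} and \eqref{eq:outbag}, we find that for typical $u$, on $G_u\cap\mathcal F^c\cap\{|w-u|_\sigma\le\epsilon\}$,
\begin{equation}
\label{eq:lower}
h^\top V\ge(1-\hat\varrho)(1-5\eta/2)\nu-2\Delta .
\end{equation}

\medskip
\noindent\emph{Step 3: a fixed center is nearly uncorrelated with the resample.}
Fix $u$, data in $G_u$, and $z\in\HH$. Let $w_z$ be the $|\cdot|_\sigma$-projection of $R(z)$ onto $\{x:|x-u|_\sigma\le\epsilon\}$. It lies on the segment from $u$ to $R(z)$, and hence in $U$. Put $h_z=h(u,w_z)$, so that $|h_z|\le\epsilon$.

Condition also on $|S|$. By exchangeability, $S$ is then a uniform subset of that size. For any real numbers $c_i$ with average $\bar c$,
\begin{equation}
\label{eq:finitepop}
E\Bigl\{\sum_i(\one\{i\in S\}-\hat\varrho)c_i\Bigr\}^2
=\hat\varrho(1-\hat\varrho)\frac{n}{n-1}\sum_i(c_i-\bar c)^2 .
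\end{equation}
By \eqref{eq:finitepop} and \eqref{eq:info},
\[
E(h_z^\top V)^2\le\tfrac12n\kappa\epsilon^2,
\qquad
E|V|_\sigma\le v_0:=\Bigl\{\hat\varrho(1-\hat\varrho)\frac{n}{n-1}\,n\iota\nu\Bigr\}^{1/2}.
\]

The random transposition walk on $n$ labels has spectral gap $2/n$ \cite{DS81}. Consequently, for any function $\varphi$ of a uniform subset of fixed size,
\[
\operatorname{Var}\varphi(S)\le\frac1n\sum_{i<j}E\{\varphi(S)-\varphi(S^{ij})\}_+^2,
\]
where $S^{ij}$ is obtained by exchanging the labels $i$ and $j$. Take $\varphi=|V|_\sigma$. By convexity of the norm, there is a vector $e=e(S)$ with $|e|\le1$ such that $\{\varphi(S)-\varphi(S^{ij})\}_+\le|e^\top(\dot\ell_i-\dot\ell_j)|$ for all $i,j$. Since $n^{-1}\sum_{i<j}(c_i-c_j)^2\le\sum_ic_i^2$, \eqref{eq:info} gives $\operatorname{Var}|V|_\sigma\le n\kappa$. By Chebyshev's inequality, with conditional probability at least $1-3/(2\lambda)$,
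\begin{equation}
\label{eq:mask}
h_z^\top V\le\Delta\qquad\text{and}\qquad|V|_\sigma\le v_0+\Delta/\epsilon .
\end{equation}

\medskip
\noindent\emph{Step 4: conclusion.}
Suppose that $\vartheta_1\in\BB(z,r)\cap\BB(\psi(u),\epsilon)$. Then $|w-u|_\sigma\le\epsilon$. Because projection onto a convex set is nonexpansive, we also have $|w-w_z|_\sigma\le\min(r,2\epsilon)$. Under \eqref{eq:mask}, it follows from \eqref{eq:h} that
\[
h^\top V\le rv_0+3\Delta .
\]
If $\hat\varrho\le\varrho$, then $(1-\varrho)\hat\varrho/\varrho\le1-\hat\varrho$. Together with $\sqrt{n/(n-1)}\le1+\eta$, this gives $rv_0\le(1-4\eta)(1-\hat\varrho)\nu$. If \eqref{eq:lower} also held, we would have
\[
\tfrac32\eta(1-\hat\varrho)\nu\le5\Delta=\tfrac54\eta(1-\varrho)\nu,
\]
which is impossible. Hence, for typical $u$, data in $G_u$ and every $z$,
\[
Q^{(\infty)}\bigl(\BB(z,r)\cap\BB(\psi(u),\epsilon)\bigr)
\le P_u(\mathcal F\mid X_{1:n})+\frac3{2\lambda}+P(|S|>\varrho n).
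\]
The right side does not depend on $z$. Let $N$ consist of the atypical points and the points at which $P_u(\mathcal F)>1/(2\lambda)$. By Markov's inequality, its relative volume is at most $e^{-\lambda}+4\lambda e^{-\lambda}$. Taking expectations at $u\notin N$ proves \eqref{eq:main}. \qed

\subsection{Proof of Proposition~\ref{prop:two}}

Let $\mathcal D=\{(x,x'):\|x-x'\|\le r,\ \|x-\theta_0\|\le\epsilon\}$. For finite $B$, put
\[
Z=\frac1{B(B-1)}\sum_{b\ne b'}(Q_b\otimes Q_{b'})(\mathcal D),
\]
and for $B=\infty$ put $Z=(Q^{(\infty)}\otimes Q^{(\infty)})(\mathcal D)$. In both cases $EZ=\gamma$. Let $A_0=\{x:\|x-\theta_0\|_*\le\epsilon\}$. By Markov's inequality, with probability at least $1-(\gamma+\omega)/c_\alpha$ we have
\[
Z\le c_\alpha\qquad\text{and}\qquad Q^{(B)}(A_0)\ge1-c_\alpha .
\]
On this event $A_0$ is a credible ball, which proves (i).

Take any credible ball, with center $\hat z$ and radius $\hat r$, and let $A$ be its intersection with $A_0$. Then $p=Q^{(B)}(A)\ge1-\alpha-c_\alpha\ge1/2+c_\alpha$. If $\hat r\le r/2$, then $A\times A\subset\mathcal D$. For finite $B$, the inequality $Q_b(A)^2\le Q_b(A)$ then gives
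\[
Z\ge\frac{B^2p^2-Bp}{B(B-1)}\ge p(2p-1)>c_\alpha .
\]
For $B=\infty$ we likewise have $Z\ge p^2\ge p(2p-1)>c_\alpha$. This contradiction proves (ii). Finally, $A$ is nonempty, so
$\|\hat z-\theta_0\|_*\le\hat r+\epsilon\le(1+2\epsilon/r)\hat r$, which proves (iii). \qed

\subsection{Proof of Corollary~\ref{cor:efficient}}

Put $v=\nu/(\varrho n\iota)$ and $\theta_0=\psi(u_n)$. By \eqref{eq:L}, there is $\varkappa\in(0,1-\varrho)$ with $\chi-\varkappa<L^2\varkappa$. Choose $\eta$ small and $\varrho'>\varrho$ close to $\varrho$, so that the radius of Theorem~\ref{thm:main}, with $\varrho'$ in place of $\varrho$, satisfies $\varkappa v\le r^2\le v$. Take $\epsilon=C\sqrt v$, with a constant $C\ge\sqrt\chi+2$ large enough for the lower bound in \eqref{eq:range}. The upper bound holds eventually because $na^2\to\infty$. Also $\lambda\asymp\nu$.

Apply the theorem to the given rule and to the rule that returns the point mass at $m_1$. Let $N_n$ be the union of the two exceptional sets. By \eqref{eq:efficiency} and Jensen's inequality, $\BB(\bar m,r)\subset\BB(\theta_0,\epsilon)$ with probability tending to one. Both bagged posteriors therefore give $\BB(\bar m,r)$ mass $o_P(1)$.

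For the first, this means that the credible radius exceeds $r$ with probability tending to one. For the second, it gives $E(\|m_1-\bar m\|^2\mid X_{1:n})\ge(1-o_P(1))r^2$. Consequently,
\begin{align*}
\|\bar m-\theta_0\|^2
&=E(\|m_1-\theta_0\|^2\mid X_{1:n})-E(\|m_1-\bar m\|^2\mid X_{1:n})\\
&\le(\chi-\varkappa+o_P(1))v .
\end{align*}
This is less than $L^2r^2$ with probability tending to one. \qed

\subsection{Proof of Theorem~\ref{thm:reg}}

We split $\mathcal G$ into parallel regular cubes. Constants below do not depend on the fitting rule, on $g\in\mathcal G$ or on $n$.

At each sufficiently high level $l$, select $k\asymp2^{lD}$ wavelets with disjoint supports inside the subcube of Assumption~\ref{ass:reg}(1), and label them $\phi_{l1},\dots,\phi_{lk}$. Let $c_1>0$ be a lower bound for the density on that subcube, and put $e_j=c_1^{-1/2}\phi_{lj}\circ H$. These functions have disjoint supports, and
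\[
1\le\|e_j\|\le C,\qquad\|e_j\|_\infty\le C\sqrt k .
\]
Condition on all the other coefficients of $g$. Under $\mu$ we then have
\[
f_0=\psi(u)=f_{\mathrm{rest}}+\sum_{j=1}^ku_je_j,
\]
with $u$ uniform on $[-a,a]^k$ and $a=c_1^{1/2}\tau2^{-l(s+D/2)}$. Assumption~\ref{ass:cube}(1) holds with all $\sigma_j=1$, so that $\nu=k$.

Take $\eta=1/10$, and let $l$ be the largest level for which $\epsilon_n\le\eta^2a\sqrt k$. Since $a\sqrt k\asymp2^{-ls}$, for large $n$ we have
\begin{equation}
\label{eq:k}
k\asymp\epsilon_n^{-D/s},\qquad k\le Cn^{D/(2s+D)}\le Cn\epsilon_n^2 .
\end{equation}
Thus \eqref{eq:range} holds for every sufficiently large constant $\kappa$.

The score is $\dot\ell_u(X_i)=\rho_i\,(e_j(T_i))_{j\le k}$, where $\rho_i$ is the derivative of $\log p(Y_i\mid v)$ at $v=f_0(T_i)$. The functions in $\mathcal G$ are uniformly bounded. Hence Assumption~\ref{ass:reg}(2) and the disjointness of the supports give Assumption~\ref{ass:cube}(2).

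The matrix in \eqref{eq:info} is diagonal. By Taylor's theorem, the $i$th summand in \eqref{eq:remainder} is at most $C\sum_j(v_j-u_j)^2e_j(T_i)^2$. Both displays therefore hold, with $\iota=\kappa$ a large constant, as soon as
\begin{equation}
\label{eq:cells}
\max_{j\le k}\sum_{i=1}^nZ_{ij}\le C'n,\qquad Z_{ij}=(1+\rho_i^2)e_j(T_i)^2 .
\end{equation}
For each fixed $q\ge1$ we have $EZ_{ij}^q\le C_qk^{q-1}$. For $q\ge2$ and $k\le n$, Rosenthal's inequality gives
\[
E\Bigl|\sum_i(Z_{ij}-EZ_{ij})\Bigr|^q\le C_q'\{(nk)^{q/2}+nk^{q-1}\}\le2C_q'(nk)^{q/2}.
\]
For a suitable $C'$, the probability that \eqref{eq:cells} fails is therefore at most $\delta_n=2C_q'k(k/n)^{q/2}$. By \eqref{eq:k}, $\delta_n\to0$ when $q$ is large enough.

Theorem~\ref{thm:main} now applies to every one of these cubes, with the same values
\[
r_n\asymp\sqrt{k/n}\asymp(n\epsilon_n^{D/s})^{-1/2},
\qquad
\lambda_n\asymp\frac{k^2}{n\epsilon_n^2}\ge c\,n^{2\zeta(s+D)/s-1}.
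\]
The last exponent is positive. Put $\gamma_n=2/\lambda_n+\delta_n+P(|S|>\varrho n)$. Let $\mathcal N_n$ be the set of $g$ for which the probability \eqref{eq:gamma}, with $r=r_n$ and $\epsilon=\epsilon_n$, exceeds $\gamma_n$. This is a measurable set of coefficient sequences. Theorem~\ref{thm:main} and Fubini's theorem give
\[
\mu(\mathcal N_n)\le(1+4\lambda_n)e^{-\lambda_n}\le\exp(-n^c)
\]
for a small $c>0$ and all large $n$.

Proposition~\ref{prop:two} yields (i)--(iii), since
\[
\epsilon_n/r_n\asymp\sqrt n\,\epsilon_n^{1+D/(2s)}=(\epsilon_n/\epsilon_n^*)^{1+D/(2s)}\ge1 .
\]
By the Borel--Cantelli lemma, $\mu$-almost every $g$ belongs to only finitely many $\mathcal N_n$. This proves the last assertion. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

Let $\mathcal V$ be the span of the wavelets at levels below $l$, and let $\mathcal P$ be the orthogonal projection onto it. Choose $l$ as small as possible subject to $\sup_{f\in\mathcal G}\|f-\mathcal Pf\|\le\epsilon_n/4$. Then $2^{-ls}\asymp\epsilon_n$ and $k=\dim\mathcal V\asymp\epsilon_n^{-D/s}$. By Hoeffding's inequality and the Borel--Cantelli lemma, almost surely the average of $\xi_{lj}^2$ over $j$ exceeds $1/4$ at all high levels. Thus, for $\mu$-almost every truth and all large $n$,
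\begin{equation}
\label{eq:bias}
\|f_0-\mathcal Pf_0\|\ge c\,\epsilon_n .
\end{equation}
Summing over the wavelets $\phi$ that span $\mathcal V$, define
\[
\hat f=\sum_\phi\Bigl\{\frac1n\sum_{i=1}^nK_iY_i\phi(T_i)\Bigr\}\phi .
\]
Since $\sum_iK_i=n$ and $EK_i^2\le2$, we have, uniformly over $\mathcal G$,
\begin{equation}
\label{eq:proj}
E\|\hat f-\mathcal Pf_0\|^2\le Ck/n=o(\epsilon_n^2).
\end{equation}

(i) Let the fit be the point mass at $\hat f$. By \eqref{eq:proj} and Markov's inequality, it contracts at rate $\epsilon_n$, and the credible radius about the bagged mean is $O_P(\sqrt{k/n})$. The bagged mean lies in $\mathcal V$. An inflation of smaller order than \eqref{eq:inflation} gives a radius $o_P(\epsilon_n)$, so coverage tends to zero by \eqref{eq:bias}.

(ii) We round $\hat f$ using the random ball partition of \cite{CCGGP}; see \cite{HIKLY} for the relation between such partitions and replicable mean estimation. Let $R_0=\sup_{\mathcal G}\|f\|$. Replace $\hat f$ by its projection onto the centered ball of radius $R_0$ in $\mathcal V$, which preserves \eqref{eq:proj}. Draw $z_1,z_2,\dots$ independently and uniformly from the centered ball of radius $R_0+1$ in $\mathcal V$. For $\|x\|\le R_0$, let $\mathcal R(x)$ be the first $z_i$ in the ball $A_x\subset\mathcal V$ of radius $\epsilon_n/4$ around $x$.

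We have $\mathcal R(x)=\mathcal R(x')$ whenever the first point to fall in $A_x\cup A_{x'}$ falls in $A_x\cap A_{x'}$. The ratio of the volumes of the unit balls in dimensions $k-1$ and $k$ is at most $\sqrt k$. Integrating along lines parallel to $x-x'$, we obtain for large $n$
\[
P\{\mathcal R(x)\ne\mathcal R(x')\}
\le\frac{\mathrm{vol}(A_x\triangle A_{x'})}{\mathrm{vol}(A_x)}
\le\frac{8\sqrt k\,\|x-x'\|}{\epsilon_n}.
\]
By \eqref{eq:proj}, with $g\sim\mu$,
\[
P\{\mathcal R(\hat f)\ne\mathcal R(\mathcal Pf_0)\}\le\frac{Ck}{\sqrt n\,\epsilon_n}
\asymp n^{-1/2}\epsilon_n^{-1-D/s}\longrightarrow0 .
\]
The sequence $(z_i)$ is almost surely dense. By Fubini's theorem we can fix, for each $n$, a dense realization for which the same bound holds. Let the fit be the point mass at $\mathcal R(\hat f)$. It is within $\epsilon_n/4$ of $\hat f$, so it contracts uniformly at rate $\epsilon_n$. By Markov's inequality, with probability tending to one $Q^{(\infty)}$ gives mass at least $1-\alpha$ to the single point $\mathcal R(\mathcal Pf_0)$. This point lies in $\mathcal V$, whereas almost surely $f_0\notin\mathcal V$. \qed

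\subsection{Proof of Theorem~\ref{thm:dnn}}

By Theorem~\ref{thm:reg}, it suffices to prove contraction at rate $\epsilon_n=\epsilon_n^*\log^4n$, uniformly over $\mathcal G$. The argument follows the usual lines for sparse variational networks \cite{CA20,BSC20}; we give it in full because of the bootstrap weights. All bounds are uniform over $\mathcal G$, and $n$ is large. Write $N=\lceil n^{D/(2s+D)}\rceil\asymp n(\epsilon_n^*)^2$, and let $|\beta|_0$ be the number of nonzero parameters.

The network has at most $n^3$ parameters and $J=\lceil\log^2n\rceil$ hidden layers. Induction over the layers gives
\[
\|f_\beta-f_{\beta'}\|_\infty\le(J+1)(n+1)^{J+1}\max_j|\beta_j-\beta_j'| .
\]
Changing each parameter by at most $\upsilon_n=\exp(-2\log^3n)$ thus changes the function by at most $n^{-2}$.

\medskip
\noindent\emph{Approximation.}
We use \cite[Theorem 5]{SH20}. For a function in a bounded subset of $C^{s'}([0,1]^{d'})$, all large $N$ and all integers $m\ge1$, it gives a ReLU network with parameters in $[-1,1]$, depth $O(m)$, width $O(N)$, $O(Nm)$ nonzero parameters, and uniform error $O(N2^{-m}+N^{-s'/d'})$.

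Take $m$ to be a large multiple of $\log n$. Applied to $g$, the result gives error $O(\epsilon_n^*)$. Applied to each coordinate of $H$, with $s'$ large, it gives error $O(n^{-1/(s\wedge1)})$. Clip the latter outputs to $[0,1]$ with the two-layer map $x\mapsto(1-(1-x)_+)_+$, and compose the networks. Add identity layers at the nonnegative input to reach depth $J$. We obtain $\beta^\circ$ with
\[
|\beta^\circ|_0\le CN\log n,\qquad\|f_{\beta^\circ}-f_0\|_\infty\le C\epsilon_n^* .
\]
Let $q^\circ$ be the product distribution whose $j$th factor is $\delta_0$ if $\beta_j^\circ=0$, and otherwise is uniform on a subinterval of $[-1,1]$ of length $\upsilon_n$ containing $\beta_j^\circ$. Then
\begin{equation}
\label{eq:klcomp}
\KL(q^\circ,\Pi)\le|\beta^\circ|_0\log\frac{2}{\pi_n\upsilon_n}+n^3\log\frac1{1-\pi_n}\le CN\log^6n .
\end{equation}

\medskip
\noindent\emph{The weighted likelihood.}
Put $d_\beta=f_\beta-f_0$ and
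\[
\Lambda(\beta)=\sum_{i=1}^nK_i\bigl\{\tfrac12d_\beta(T_i)^2-W_id_\beta(T_i)\bigr\}.
\]
Up to a term that does not involve $q$, the objective \eqref{eq:elbo} equals $\int\Lambda\,dq+\KL(q,\Pi)$. On the support of $q^\circ$ we have $\|d_\beta\|_\infty\le C\epsilon_n^*$. The quadratic part of $\int\Lambda\,dq^\circ$ is thus at most $CN$, and the other part is centered with variance at most $CN$. Hence, with probability tending to one,
\begin{equation}
\label{eq:lamcomp}
\int\Lambda\,dq^\circ\le CN .
\end{equation}

Since $|d_\beta|\le2F$ and the noise is conditionally centered and sub-exponential, there is $t_0>0$ such that for all $\beta$ and $0\le t\le t_0$,
\[
E\exp\bigl[-t\{\tfrac12d_\beta(T)^2-Wd_\beta(T)\}\bigr]
\le E\exp\{-t\,d_\beta(T)^2/4\}\le\exp(-t\|d_\beta\|^2/8).
\]
Also $P(\max_iK_i>\log n)\le n\cdot n^{-2}\exp\{(e^2-1)M/n\}\to0$. Condition on a vector $K$ with $\max_iK_i\le\log n$, and apply the last display to observation $i$ with $t=t_0K_i/\log n$. For each $\beta$ and $x>0$, this gives
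\[
P\Bigl(\Lambda(\beta)<\frac M8\|d_\beta\|^2-\frac{x\log n}{t_0}\ \Big|\ K\Bigr)\le e^{-x}.
\]
There are at most $\exp(3j\log^3n)$ parameter vectors with $j$ nonzero coordinates, all of them multiples of $\upsilon_n$. Take $x=4(j+1)\log^3n$, and sum over these vectors and over $j\ge0$.

Rounding an arbitrary $\beta$ toward zero onto this grid does not increase $|\beta|_0$. It changes $\Lambda(\beta)$ by at most $n^{-2}\sum_iK_i(2F+|W_i|)=O_P(1/n)$, and $M\|d_\beta\|^2$ by $O(1/n)$. Therefore, with probability tending to one,
\begin{equation}
\label{eq:lamlower}
\Lambda(\beta)\ge\frac M8\|d_\beta\|^2-C(|\beta|_0+1)\log^4n\qquad\text{for all }\beta .
\end{equation}

\medskip
\noindent\emph{Conclusion.}
The Donsker--Varadhan inequality, applied to the function $\frac12|\beta|_0\log^5n$, gives for every $q$
\[
\KL(q,\Pi)\ge\tfrac12\log^5n\int|\beta|_0\,dq-n^3\log(1+\pi_n^{1/2})
\ge\tfrac12\log^5n\int|\beta|_0\,dq-1 .
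\]
This absorbs the term involving $|\beta|_0$ in \eqref{eq:lamlower}. Using the near-optimality of $\hat q$, \eqref{eq:klcomp} and \eqref{eq:lamcomp}, we obtain with probability tending to one
\begin{align*}
\frac M8\int\|d_\beta\|^2\,d\hat q
&\le\int\Lambda\,d\hat q+\KL(\hat q,\Pi)+C\log^4n\\
&\le\int\Lambda\,dq^\circ+\KL(q^\circ,\Pi)+1+C\log^4n\le CN\log^6n .
\end{align*}
On this event, Markov's inequality gives $\hat q(\|f_\beta-f_0\|>\epsilon_n^*\log^4n)\le C/\log^2n$. This proves the required uniform contraction. \qed

\end{document}
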